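\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{example}[definition]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Li}{\mathcal L_\infty}
\newcommand{\Lz}{\mathcal L_0}
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\bullet$\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{\bf On the slowest growth of coercive polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every coercive polynomial grows at least like a positive power $\|x\|^\theta$. For degree $d$ and $n$ variables, the classical examples of slow growth have $1/\theta=\frac12(d/2)^{n-1}$, whereas elimination theory only gives $1/\theta\le(d-1)^{n-1}$. We show that for large $d$ the classical examples are exponentially far from the worst case: we construct explicit coercive polynomials with $1/\theta\ge(d/\sqrt2-O(\log d))^{n-d/2}$. The construction uses the equality case of the arithmetic-geometric mean inequality for monomials which are not squares. In contrast, we prove that among sums of nonnegative circuit polynomials the classical examples are exactly the slowest. A variant of the construction concerns a question of Koll\'ar. It raises the base of the largest known \L ojasiewicz exponents of strict local minima from $d/2$ to $(2^{-2/3}-o(1))d$.
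\end{abstract}

\section{Introduction}\label{sec:intro}

We write $\R[x]$ for the real polynomials in $x=(x_1,\dots,x_n)$ and $\|\cdot\|$ for the Euclidean norm. A polynomial $f\in\R[x]$ is \emph{coercive} if all its lower level sets are bounded. This property ensures that minimization problems have solutions, and it enters criteria for the global invertibility of polynomial maps \cite{BS2}. It is NP-hard to decide \cite{AZ}, but it can often be read off from Newton polytopes and circuit numbers \cite{BS1,BSe}. To use coercivity quantitatively one has to know how fast $f$ grows. The order of growth determines the size of the lower level sets, and it governs the perturbations under which coercivity survives \cite{BS3,BB}. We ask how small this order can be for a given degree and a given number of variables.

The rest of this section fixes the terminology and reviews what is known. Section~\ref{sec:main} contains the main result, Theorem~\ref{thm:main}, which gives coercive polynomials whose order of growth is exponentially smaller than in the classical examples. In Theorem~\ref{thm:sonc} we determine the exact worst case for sums of nonnegative circuit polynomials, and Corollary~\ref{cor:cert} draws a consequence for certificates of coercivity. Theorem~\ref{thm:local} and Corollary~\ref{cor:small} carry the construction over to strict local minima and to positive polynomials. Section~\ref{sec:fin} describes what remains open.

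Throughout, $d$ is a positive even integer, $[n]:=\{1,\dots,n\}$, and $a^-:=\max\{0,-a\}$. For positive functions of a parameter, $a\asymp b$ means that $a/b$ stays between two positive constants as the parameter tends to its limit.

If $f$ is coercive, then $R\mapsto\min_{\|x\|=R}f(x)$ is a semialgebraic function which tends to $+\infty$. It therefore equals $cR^\theta(1+o(1))$ for some $c>0$ and some rational $\theta>0$. We refer to \cite{BCR} for this and other standard facts of semialgebraic geometry.

\begin{definition}[Order of growth, cf.\ \cite{BS3,BB}]
The exponent $\theta$ is called the order of growth, or the \L ojasiewicz exponent at infinity, of $f$ and is denoted by $\Li(f)$. We put
\[
S(n,d):=\sup\{1/\Li(f)\mid f\in\R[x_1,\dots,x_n]\text{ coercive},\ \deg f\le d\}.
\]
\end{definition}

Thus the set $\{f\le T\}$ has radius $\asymp T^{1/\Li(f)}$ for $T\to\infty$, and $S(n,d)$ is the worst exponent in this estimate. The question of the smallest possible order of growth is discussed in \cite{Beh}. The following example is folklore.

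\begin{example}[Chain of squares]\label{ex:chain}
The polynomial
\[
x_1^2+\sum_{i=1}^{n-1}\bigl(x_{i+1}-x_i^{d/2}\bigr)^2
\]
is coercive, and it equals $s^2$ along the curve $x_i=s^{(d/2)^{i-1}}$. Hence $S(n,d)\ge\frac12(d/2)^{n-1}$.
\end{example}

A standard elimination argument, recalled in Proposition~\ref{prop:upper}, gives $S(n,d)\le(d-1)^{n-1}$. The same gap between the bases $d/2$ and $d-1$ occurs in two related problems. If $f(0)=0$ is a strict local minimum, let $\Lz(f)$ be the infimum of all $\theta$ such that $f(x)\ge c\|x\|^\theta$ holds near the origin for some $c>0$.

\begin{theorem}[Gwo\'zdziewicz \cite{Gw2,Gw1}]\label{thm:gw}
Let $f\in\R[x]$ have degree $d>2$.
\begin{itemize}
\item[a)] If $f(0)=0$ is a strict local minimum, then $\Lz(f)\le(d-1)^n+1$.
\item[b)] If $f^{-1}(0)$ is compact, then $|f(x)|\ge c\|x\|^{d-(d-1)^n}$ for some $c>0$ and all sufficiently large $\|x\|$.
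\end{itemize}
\end{theorem}

The problem behind part b) is the subject of \cite{JK}. For part a), a chain of squares gives $\Lz(f)=2(d/2)^n$ \cite[Ex.~1]{Kol}, and Koll\'ar asked for the best exponent \cite[Rem.~5]{Kol}. He noted that for $d=6$ a plane curve of Yoshihara, combined with an observation of Pemantle, improves on the chain by the factor $10/9$. Constant factors have also been gained for singularities of plane curves of high degree \cite{GN}. For none of the three problems do we know of a published example which improves the base $d/2$.

Our examples come from the arithmetic-geometric mean inequality. Substituting monomials into this inequality is a classical source of nonnegative polynomials \cite{Rez}, and it leads to the following notion.

\begin{definition}[Circuit polynomial, \cite{IdW}]\label{def:circuit}
A circuit polynomial has the form
\[
g(x)=\sum_{j=0}^k g_jx^{\alpha(j)}+g_\star x^{\alpha^\star},
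\]
where $g_0,\dots,g_k>0$, $g_\star\in\R$, the vertices $\alpha(0),\dots,\alpha(k)\in2\N_0^n$ are affinely independent, and $\alpha^\star\in\N_0^n$ lies in the relative interior of their convex hull. The case $k=0$ covers monomial squares. A sum of nonnegative circuit polynomials is called SONC.
\end{definition}

Bajbar and Sekiguchi characterized the coercive circuit polynomials \cite[Th.~2.6]{BSe}. They showed in particular that a circuit polynomial with $n$ vertices, one on each axis, loses coercivity exactly when its inner coefficient reaches the threshold for nonnegativity. At this threshold it vanishes along an unbounded curve. That borderline case is our starting point, since such a curve can serve as a valley along which a polynomial grows slowly.

\section{Main results}\label{sec:main}

We first record the upper bound against which our examples are to be measured. Its proof is a standard deformation argument (cf.\ \cite{JP}) and is included for completeness.

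\begin{proposition}\label{prop:upper}
One has $S(n,d)\le(d-1)^{n-1}$.
\end{proposition}

\proof The case $n=1$ is clear. Let $n\ge2$, put $D:=(d-1)^{n-1}$, and let $f$ be coercive with $\deg f\le d$. The function $\varphi(R):=\min_{y\in\R^{n-1}}f(R,y)$ satisfies $\varphi(R)\asymp R^\theta$ for $R\to+\infty$ with some $\theta>0$. It suffices to prove $\theta\ge1/D$, because the same argument applies to every coordinate and to both signs.

Put $f_\varepsilon:=f(R,y)+\varepsilon\sum_jy_j^d$. Consider the homogeneous parts of degree $d-1$ in $y$ of the derivatives $\partial f_\varepsilon/\partial y_j$. Their resultant is a nonzero polynomial in $\varepsilon$. By B\'ezout's theorem, the quotient of $\R(\varepsilon,R)[y]$ by these derivatives has dimension $D$, so $1,f_\varepsilon,\dots,f_\varepsilon^D$ are linearly dependent in it. Clearing denominators gives a nonzero polynomial $Q(\varepsilon,R,T)$ with $\deg_TQ\le D$ and
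\[
Q\bigl(\varepsilon,R,\min_yf_\varepsilon\bigr)=0\qquad\text{for all }\varepsilon>0,\ R\in\R.
\]
We divide $Q$ by the largest possible power of $\varepsilon$ and let $\varepsilon\to0$. This yields a nonzero polynomial $Q_0(R,T)$ with $\deg_TQ_0\le D$ and $Q_0(R,\varphi(R))=0$. Two different monomials $R^aT^b$ and $R^{a'}T^{b'}$ of $Q_0$ must then satisfy $a+b\theta=a'+b'\theta$. Hence $\theta\ge1/D$.
\qed

In Example~\ref{ex:chain} each equation of the valley is imposed by a square, so it has only degree $d/2$. The equality case of the arithmetic-geometric mean inequality imposes many monomial equations $M_j=1$ at once, without doubling their degree. If the $M_j$ are squares, as Definition~\ref{def:circuit} requires, nothing is gained, because each equation splits into two of half the degree. We therefore use monomials which are not squares, and we have to control their signs. For nonnegative $M_j$ the next estimate is known \cite{Tun}.

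\begin{lemma}\label{lem:amgm}
Let $q\ge2$, and let $M_1,\dots,M_{q-1},p\in\R$ satisfy $p^q=M_1\cdots M_{q-1}$. Then
\[
1+\sum_{j=1}^{q-1}M_j-qp\ \ge\ \max_{j\in[q-1]}\Bigl(\sqrt{|M_j|}-1\Bigr)^2-2\sum_{j=1}^{q-1}M_j^-.
\]
\end{lemma}

\proof Fix $i\in[q-1]$. The $q$ numbers $\sqrt{|M_i|}$, $\sqrt{|M_i|}$ and $|M_j|$, $j\ne i$, have product $|p|^q$. Their sum is therefore at least $qp$. Now use the identities $1+|M_i|=(\sqrt{|M_i|}-1)^2+2\sqrt{|M_i|}$ and $M_j=|M_j|-2M_j^-$.
\qed

We now describe the construction. Fix integers $q\ge3$ and $B\ge1$, and put
\begin{equation}\label{eq:blocks}
r:=2q-2,\qquad N:=(q-1)B,\qquad I_b:=\{(b-1)r+1,\dots,br\}\quad(b\in[B]).
\end{equation}
The blocks $I_b$ partition $[2N]$. The sets $J_b:=\{j\in[N]\mid 2j\in I_b\}$ partition $[N]$ and have $q-1$ elements each.

We use the $2N+3$ variables $s$, $t$ and $x=(x_0,\dots,x_{2N})$. For $i\in[2N]$ let
\begin{equation}\label{eq:u}
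u_i:=x_{i-1}^{\kappa_i}x_i^{\nu_i},\qquad
(\kappa_i,\nu_i):=\begin{cases}
(q,\,1)&\text{if }i\equiv1\pmod r,\\
(q-1,\,q)&\text{if }i\equiv0\pmod r,\\
(2q-1,\,1)&\text{otherwise.}
\end{cases}
\end{equation}
The exponents at the two ends of a block are chosen so that the product over the block is a $q$-th power. Indeed, with $a:=(b-1)r$ we have
\begin{equation}\label{eq:p}
\prod_{i\in I_b}u_i=p_b^{\,q},\qquad p_b:=x_a\,(x_{a+1}\cdots x_{a+r-2})^2\,x_{a+r-1}\,x_{a+r}.
\end{equation}
Note that $\deg u_i\le2q$ and $\deg p_b=4q-5$.

Next we group the monomials $u_i$ in pairs. For $j\in[N]$ put
\[
c_j:=\frac{u_{2j-1}+u_{2j}}2,\qquad v_j:=\frac{u_{2j-1}-u_{2j}}2,\qquad M_j:=u_{2j-1}u_{2j}=c_j^2-v_j^2,
\]
and let $v_{N+1}:=x_0$. With $\gamma:=8N+3$ we link the pairs by the polynomials
\[
\ell_{-1}:=(1+s^2)t-1,\qquad \ell_0:=t-\gamma v_1,\qquad \ell_j:=c_j-1-\gamma v_{j+1}\quad(j\in[N]).
\]
Finally we define
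\begin{equation}\label{eq:F}
F:=\sum_{b=1}^B\Bigl(1+\sum_{j\in J_b}M_j-qp_b\Bigr)+\sum_{j=-1}^N\ell_j^2,
\qquad f:=(1+\|x\|^2)\,F+s^2 .
\end{equation}
Then $\deg F\le4q$ and $\deg f\le4q+2$.

The same variables now carry two chains. Along the valley all $u_i$ tend to $1$, so almost every variable $x_i$ multiplies the exponent by $2q-1\approx d/2$, as in Example~\ref{ex:chain}. The deviations of the $u_i$ from $1$ form a second chain, since $M_j=1$ and $\ell_j=0$ imply
\begin{equation}\label{eq:second}
(1+\gamma v_{j+1})^2=1+v_j^2 .
\end{equation}
This contributes an additional factor $2$ for each pair of variables. The brackets in \eqref{eq:F} are unbounded below, and the key point is that the squares $\ell_j^2$ compensate for this.

\begin{lemma}\label{lem:F}
At an arbitrary point of $\R^{2N+3}$ put
\[
\eta:=\max\Bigl\{\max_{j\in[N]}\bigl|\sqrt{|M_j|}-1\bigr|,\ \max_{-1\le j\le N}|\ell_j|\Bigr\},\qquad V:=\max_{j\in[N+1]}|v_j| .
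\]
Then the following assertions hold.
\begin{itemize}
\item[a)] $|t|\le1+\eta$, $\ |c_j|\le1+\eta+V$ for $j\in[N]$, and $(\gamma-1)V\le2+2\eta$.
\item[b)] $F\ge\eta^2/2$.
\item[c)] If $\eta<2/3$, then $M_j>0$ for all $j\in[N]$.
\end{itemize}
\end{lemma}

\proof From $|\ell_{-1}|\le\eta$ we get $|t|\le1+\eta$, and then $|\ell_0|\le\eta$ gives $\gamma|v_1|\le1+2\eta$. For $j\in[N]$, the identity $c_j^2=M_j+v_j^2$ yields
\[
|c_j|\le\sqrt{|M_j|}+|v_j|\le1+\eta+V,
\]
so $|\ell_j|\le\eta$ gives $\gamma|v_{j+1}|\le2+2\eta+V$. Thus $\gamma V\le2+2\eta+V$, and a) is proved.

By \eqref{eq:p}, Lemma~\ref{lem:amgm} applies to each bracket in \eqref{eq:F}. Summing up, we obtain
\begin{equation}\label{eq:Flow}
F\ \ge\ \eta^2-2\sum_{j=1}^NM_j^- .
\end{equation}
If all $M_j$ are positive, then b) and c) hold. Suppose that $M_i\le0$ for some $i$. Then $|M_i|\le v_i^2$, hence $1-\eta\le\sqrt{|M_i|}\le V$. Inserting $1\le\eta+V$ into the last inequality of a) gives $(\gamma-3)V\le4\eta$, that is,
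\[
V\le\frac{\eta}{2N}.
\]
Since $M_j^-\le v_j^2$ for all $j$, we conclude that $2\sum_jM_j^-\le2NV^2\le\eta^2/2$. Together with \eqref{eq:Flow} this proves b). Moreover $1\le\eta+V\le3\eta/2$, which proves c).
\qed

\begin{theorem}[Coercive polynomials of slow growth]\label{thm:main}
Let $d\ge14$, $q:=\lfloor(d-2)/4\rfloor$ and
\[
\lambda_d:=\sqrt2\,(2q-1)\left(\frac{q-1}{(2q-1)^2}\right)^{1/(2q-2)}=\frac d{\sqrt2}-O(\log d).
\]
For every $n\ge2q+1$ there is a coercive polynomial in $n$ variables, with integer coefficients and of degree at most $d$, whose order of growth is at most $\lambda_d^{-(n-2q)}$. In particular,
\[
\lambda_d^{\,n-d/2}\ \le\ S(n,d)\ \le\ (d-1)^{n-1}.
\]
\end{theorem}

\proof Take $B:=\lfloor(n-3)/r\rfloor\ge1$. Then $n-2q\le2N\le n-3$. We show that the polynomial $f$ from \eqref{eq:F} is coercive and satisfies $\Li(f)\le\lambda_d^{-2N}$. This suffices: $4f$ has integer coefficients, and adding the squares of $n-2N-3$ new variables preserves coercivity and does not increase the order of growth.

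Assume that $f$ is bounded above along a sequence of points whose norms tend to infinity. By Lemma~\ref{lem:F}\,b), the values of $s$ and $\eta$ are bounded along this sequence. By part a), so are the values of $t$, of $x_0=v_{N+1}$ and of all $u_i$. It follows that $\|x\|\to\infty$. Hence $F\to0$, and therefore $\eta\to0$. Part c) now shows that $M_j\to1$ for all $j\in[N]$.

Pass to a subsequence along which $s$, $t$, $x_0$ and all $u_i$ converge. The limits of the $u_i$ are nonzero, because $M_j\to1$. The limits of the $v_j$ satisfy $\gamma v_1=1/(1+s^2)\ne0$ and \eqref{eq:second}. In \eqref{eq:second}, $v_j\ne0$ forces $v_{j+1}\ne0$. Consequently $x_0=v_{N+1}$ has a nonzero limit. The relations
\[
|x_i|^{\nu_i}=|u_i|\,|x_{i-1}|^{-\kappa_i},\qquad i=1,\dots,2N,
\]
then show inductively that every $|x_i|$ has a finite positive limit. This contradicts $\|x\|\to\infty$, so $f$ is coercive.

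To estimate $\Li(f)$ we construct a curve with parameter $s\to+\infty$. Define positive numbers by
\[
t:=\frac1{1+s^2},\qquad \hat v_1:=\frac t\gamma,\qquad \hat c_j:=\sqrt{1+\hat v_j^2},\qquad \hat v_{j+1}:=\frac{\hat c_j-1}\gamma\qquad(j\in[N]).
\]
Put $\hat u_{2j-1}:=\hat c_j+\hat v_j$ and $\hat u_{2j}:=\hat c_j-\hat v_j$, which are positive as well, and let
\[
x_0:=\hat v_{N+1},\qquad x_i:=\bigl(\hat u_i\,x_{i-1}^{-\kappa_i}\bigr)^{1/\nu_i}\qquad(i\in[2N]).
\]
At the point $(s,t,x)$ we have $u_i=\hat u_i$ for all $i$. Hence all $\ell_j$ vanish and all $M_j$ equal $1$. Since $p_b>0$, equation \eqref{eq:p} gives $p_b=1$. Thus $F=0$ and $f=s^2$ along the curve.

We have $\hat v_1\asymp s^{-2}$ and $\hat v_{j+1}\asymp\hat v_j^2$. Therefore $\hat u_i\to1$ for all $i$, and
\[
x_i\asymp s^{(-1)^{i+1}w_i},\qquad\text{where}\quad w_0=2^{N+1},\quad w_i=\frac{\kappa_i}{\nu_i}\,w_{i-1}.
\]
By \eqref{eq:u}, the product of the ratios $\kappa_i/\nu_i$ over one block is $(q-1)(2q-1)^{2q-4}$. Hence
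\[
w_{2N-1}\ >\ w_{2N}\ =\ 2\Bigl(2^{q-1}(q-1)(2q-1)^{2q-4}\Bigr)^B\ =\ 2\lambda_d^{2N}.
\]
Along the curve we thus have $f=s^2$ and $\|x\|\ge x_{2N-1}\asymp s^{w_{2N-1}}$. This yields $\Li(f)\le2/w_{2N-1}\le\lambda_d^{-2N}$. The upper bound for $S(n,d)$ is Proposition~\ref{prop:upper}.
\qed

\begin{example}\label{ex:num}
In the smallest case $q=3$, $B=1$ the monomials \eqref{eq:u} are $x_0^3x_1$, $x_1^5x_2$, $x_2^5x_3$ and $x_3^2x_4^3$, and the bracket in \eqref{eq:F} is
\[
1+x_0^3x_1^6x_2+x_2^5x_3^3x_4^3-3x_0x_1^2x_2^2x_3x_4 .
\]
It has the shape of a circuit polynomial, except that two of its vertices are not even. For small $q$ the loss at the ends of the blocks outweighs the gain from the second chain. For larger $q$ the gain prevails:
\[
\lambda_{42}>21.8,\qquad\lambda_{102}>62.9,\qquad\lambda_{1002}>695,
\]
whereas Example~\ref{ex:chain} has the bases $21$, $51$ and $501$.
\end{example}

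The vertices which are not even are essential. Our next result shows that sums of nonnegative circuit polynomials in the sense of Definition~\ref{def:circuit} cannot improve on Example~\ref{ex:chain} at all.

\begin{theorem}[Slowest growth of SONC polynomials]\label{thm:sonc}
Let $f\in\R[x]$ be coercive with $\deg f\le d$, and let $f+c$ be SONC for some $c\in\R$. Then
\[
\Li(f)\ \ge\ 2\,(d/2)^{1-n}.
\]
Equality holds for the polynomial of Example~\ref{ex:chain}.
\end{theorem}

\proof Put $m:=d/2$, and fix a decomposition of $f+c$ into nonnegative circuit polynomials. Each summand has degree at most $d$, since leading forms of nonnegative polynomials cannot cancel.

By curve selection there is a semialgebraic arc $x(\tau)$, tending to infinity for $\tau\to+\infty$, whose points minimize $f$ on their spheres. Each coordinate either vanishes for large $\tau$ or has the form $x_i(\tau)=\xi_i\tau^{w_i}(1+o(1))$ with $\xi_i\ne0$. After a change of parameter we have $f(x(\tau))\asymp\tau^2$, so that $\max_iw_i=2/\Li(f)$. We will deduce $\max_iw_i\le m^{n-1}$ using only $f(x(\tau))=O(\tau^2)$. Setting a variable to zero either leaves a circuit polynomial unchanged or turns it into a sum of monomial squares. We may therefore delete the vanishing coordinates and assume that all $\xi_i$ are nonzero.

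Each summand $g$ satisfies $g(x(\tau))=O(\tau^2)$. Call $g$ \emph{small} if $\langle\alpha(j),w\rangle\le2$ holds for all its vertices, and \emph{large} otherwise. Let $g$ be large, and put $e:=\max_j\langle\alpha(j),w\rangle>2$. If the numbers $\langle\alpha(j),w\rangle$ were not all equal, we would have $\langle\alpha^\star,w\rangle<e$ and hence $g(x(\tau))\asymp\tau^e$, which is impossible. So they all equal $e$. Then $g(x(\tau))=(g(\xi)+o(1))\tau^e$, which forces $g(\xi)=0$.

Hence $w$ lies in the polyhedron $\Pi$ of all $z\in\R^n$ with
\begin{align*}
\langle\alpha(j)/2,\,z\rangle&\le1&&\text{for all vertices of all small summands},\\
\langle\alpha(j)/2-\alpha(0)/2,\,z\rangle&=0&&\text{for all vertices of all large summands}.
\end{align*}
Let $z$ belong to the recession cone of $\Pi$. Along the curve $(\xi_i\tau^{z_i})_{i\in[n]}$, $\tau\ge1$, the small summands are bounded and the large ones vanish. Coercivity thus implies $z_i\le0$ for all $i$. It follows that $\Pi$ contains no line and that each coordinate attains its maximum over $\Pi$ at a vertex.

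A vertex $z$ of $\Pi$ solves a system $Az=b$ formed by $n$ of the constraints, with an invertible integer matrix $A$. Cramer's rule gives $|z_i|\le|\det A_i|$, where $A_i$ is $A$ with its $i$-th column replaced by $b$. Divide the other $n-1$ columns of $A_i$ by $m$, and then subtract their sum from the $i$-th column. All vectors $\alpha(j)/2$ are nonnegative with coordinate sum at most $m$. Hence a row coming from an inequality becomes a convex combination of the unit vectors $e_1,\dots,e_n$, and a row coming from an equation becomes a difference of two such combinations. By multilinearity, the new determinant is a convex combination of determinants whose rows have the form $e_k$ or $e_k-e_l$. Such matrices are totally unimodular. Therefore $|\det A_i|\le m^{n-1}$, and $w_i\le m^{n-1}$ follows.

Finally, all squares in Example~\ref{ex:chain} are nonnegative circuit polynomials, so the bound is attained there.
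\qed

Bajbar and Sekiguchi suggested building certificates of coercivity from circuits \cite[Sec.~3]{BSe}. The last two theorems give an obstruction which persists under changes of coordinates. For large $d$ it rules out SONC minorants of degree up to $(\sqrt2-o(1))d$.

\begin{corollary}\label{cor:cert}
Let $d\ge14$, and let $d'<2\lambda_d$ be a positive even integer. For all sufficiently large $n$ there is a coercive $f\in\R[x]$ with $\deg f\le d$ which has the following property. There are no invertible affine map $T$, constant $c$ and coercive SONC polynomial $g$ with $\deg g\le d'$ such that $f\circ T+c\ge g$ on $\R^n$.
\end{corollary}

\proof For the polynomial from Theorem~\ref{thm:main}, such an inequality would imply $2(d'/2)^{1-n}\le\Li(g)\le\Li(f)\le\lambda_d^{2q-n}$. This fails for large $n$.
\qed

We turn to strict local minima. Here all variables have to tend to zero, and the zero must be isolated. To achieve this we give the second chain variables of its own. The factor $2$ is then gained once for every three variables.

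\begin{theorem}[Flat strict local minima]\label{thm:local}
Let $d\ge64$, and put $q:=\lfloor\sqrt d\rfloor$, $h:=\lfloor d/(2q)\rfloor-3$, $m:=hq+1$ and
\[
\rho_d:=2^{1/3}\,m\,(h/m)^{1/(3q-3)}=2^{-2/3}d-O(\sqrt d\,\log d).
\]
For every $n\ge3q$ there is a polynomial $f$ in $n$ variables with $\deg f\le d-4$ which has the strict local minimum $f(0)=0$ and satisfies $\Lz(f)\ge\rho_d^{\,n-3q}$.
\end{theorem}

\proof We have $h\ge1$, $h/m\ge1/(q+1)$ and $d/2-4q<m\le d/2-3q+1$. This gives the stated asymptotics of $\rho_d$.

Let $B:=\lfloor(n-2)/(3q-3)\rfloor\ge1$, and define $r$, $N$, $I_b$ and $J_b$ as in \eqref{eq:blocks} and the lines following it. Then $n-3q\le3N\le n-2$. Since squares of unused variables can be added at the end, we work with the $3N+2$ variables
\[
z_0,\dots,z_{2N},\qquad x_2,\dots,x_{N+1},\qquad y,
\]
and we write $x_1:=z_{2N}$. For $i\in[2N]$ we now use the Laurent monomials
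\[
u_i:=\frac{z_{i-1}^{\kappa_i}}{z_i^{\nu_i}},\qquad
(\kappa_i,\nu_i):=\begin{cases}
(m-1,\,1)&\text{if }i\equiv1\pmod r,\\
(m,\,q)&\text{if }i\equiv0\pmod r,\\
(m,\,1)&\text{otherwise.}
\end{cases}
\]
As $m-1=hq$, we again have $\prod_{i\in I_b}u_i=p_b^{\,q}$, where $p_b:=(z_a\cdots z_{a+r-1})^h/z_{a+r}$ and $a:=(b-1)r$. For $j\in[N]$, $i\in[2N]$ and $b\in[B]$ put
\begin{gather*}
M_j:=u_{2j-1}u_{2j},\qquad P_{2j-1}:=1+x_{j+1}+x_j^m,\qquad P_{2j}:=1+x_{j+1}-x_j^m,\\
R_i:=z_{i-1}^{\kappa_i}-z_i^{\nu_i}P_i,\qquad \omega_b:=\prod_{i\in I_b}z_i^{2\nu_i}.
\end{gather*}
We define
\begin{align*}
G&:=\sum_{b=1}^B\omega_b\Bigl(1+\sum_{j\in J_b}M_j-qp_b\Bigr)+9\sum_{i=1}^{2N}R_i^2,\\
f&:=G+\bigl(y^2+x_2^2+\dots+x_{N+1}^2-z_0^2\bigr)^2+x_{N+1}^2 .
\end{align*}
The factor $\omega_b$ has degree $6q-6$ and clears all denominators in its bracket. The numerators of $M_j$ and $p_b$ have degree at most $2m$, and $\deg R_i\le m+q$. Hence $f$ is a polynomial with $\deg f\le2m+6q-6\le d-4$.

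We claim that on the cube $U:=[-\frac14,\frac14]^{3N+2}$ the polynomial $f$ is positive outside the origin. On $U$ we have $\frac12\le P_i\le\frac32$. Consider first a point of $U$ at which all $z_i$ are nonzero, and put $\delta_i:=|u_i-P_i|$. Suppose that $M_j<0$, and write $\{2j-1,2j\}=\{i,k\}$ with $u_i<0<u_k$. Then $|u_i|\le\delta_i$ and $\delta_i\ge\frac12$, so $u_k\le\delta_k+3\delta_i$. Hence, whatever the sign of $M_j$,
\[
M_j^-\le4\bigl(\delta_{2j-1}^2+\delta_{2j}^2\bigr).
\]
Moreover, $\omega_b\delta_i^2\le z_i^{2\nu_i}\delta_i^2=R_i^2$ for $i\in I_b$. Lemma~\ref{lem:amgm} therefore yields
\begin{equation}\label{eq:G}
G\ \ge\ \sum_{i=1}^{2N}R_i^2+\sum_{b=1}^B\omega_b\max_{j\in J_b}\Bigl(\sqrt{|M_j|}-1\Bigr)^2 .
\end{equation}
By continuity, $G\ge\sum_iR_i^2$ holds on all of $U$. Thus $f\ge0$ on $U$, and at a zero of $f$ in $U$ we have
\[
G=0,\qquad R_i=0\ \ (i\in[2N]),\qquad y^2+x_2^2+\dots+x_{N+1}^2=z_0^2,\qquad x_{N+1}=0 .
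\]
If $z_0=0$, these equations force all variables to vanish. If $z_0\ne0$, the equations $R_i=0$ show that all $z_i$ are nonzero and that $u_i=P_i>0$. Then \eqref{eq:G} gives $M_j=1$, that is,
\begin{equation}\label{eq:third}
(1+x_{j+1})^2=1+x_j^{2m}\qquad(j\in[N]).
\end{equation}
Starting from $x_1=z_{2N}\ne0$ we obtain $x_{N+1}\ne0$, a contradiction. The claim is proved.

For small $\tau>0$ put $x_1=z_{2N}:=\tau$ and $x_{j+1}:=(1+x_j^{2m})^{1/2}-1$ for $j\in[N]$. Then \eqref{eq:third} holds, and the values of the $P_i$ are determined. They tend to $1$ for $\tau\to0$. Define further
\[
z_{i-1}:=\bigl(z_i^{\nu_i}P_i\bigr)^{1/\kappa_i}\qquad(i=2N,\dots,1).
\]
The product of the ratios $\kappa_i/\nu_i$ over one block is $hm^{2q-3}$. Therefore
\[
\tau\asymp z_0^{(hm^{2q-3})^B}\qquad\text{and}\qquad x_{j+1}\asymp\tau^{(2m)^j}\quad(j\in[N]).
\]
In particular, $y:=(z_0^2-x_2^2-\dots-x_{N+1}^2)^{1/2}$ is real for small $\tau$. This defines a curve which tends to the origin. Along it we have $R_i=0$, $M_j=1$ and $p_b=1$, hence $G=0$ and
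\begin{equation}\label{eq:flat}
f=x_{N+1}^2\asymp z_0^{E},\qquad E:=2(2m)^N\bigl(hm^{2q-3}\bigr)^B=2\rho_d^{3N}.
\end{equation}
Thus $f(0)=0$ is a strict local minimum, and $\Lz(f)\ge E\ge\rho_d^{\,n-3q}$.
\qed

The same base is obtained in the setting of Theorem~\ref{thm:gw}\,b).

\begin{corollary}[Positive polynomials which are small at infinity]\label{cor:small}
Let $d$, $q$, $\rho_d$ and $n$ be as in Theorem~\ref{thm:local}. There is a polynomial $g$ of degree at most $d$ which is positive on $\R^{n+2}$ and satisfies $g(x)\asymp\|x\|^{-E}$ along an unbounded curve, where $E\ge\rho_d^{\,n-3q}$.
\end{corollary}

\proof Let $f(w)$, $w\in\R^n$, be the polynomial just constructed, with $z_0$ among its variables. Put
\[
g(w,s,t):=f(w)+C\,(1+\|w\|^2)^{d/2-2}\Bigl(\|w\|^2+t^2-\frac1{25}\Bigr)^2+(sz_0-1)^2 .
\]
Since $\deg f\le d-4$, a sufficiently large constant $C$ makes $g$ positive for $\|w\|\ge\frac14$. For $\|w\|\le\frac14$ all three summands are nonnegative. The first one vanishes only at $w=0$, where the third one equals $1$. Hence $g>0$ everywhere. Let $w$ follow the curve from \eqref{eq:flat}, and take $s=1/z_0$ and $t=(\frac1{25}-\|w\|^2)^{1/2}$. Then $g=f(w)\asymp s^{-E}$ and $\|(w,s,t)\|\asymp s$.
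\qed

\section{Final remarks}\label{sec:fin}

By Theorem~\ref{thm:sonc}, the chain of squares is exactly the slowest coercive polynomial that can be assembled from nonnegative circuits. By Theorem~\ref{thm:main}, for large $d$ general coercive polynomials can be exponentially slower:
\[
\frac d{\sqrt2}-O(\log d)\ \le\ \liminf_{n\to\infty}S(n,d)^{1/n}\ \le\ \limsup_{n\to\infty}S(n,d)^{1/n}\ \le\ d-1 .
\]
On a logarithmic scale this closes asymptotically half of the gap between the bases $d/2$ and $d-1$.

We have not determined the exact base. In \eqref{eq:F}, half of the equations of the valley are imposed by the arithmetic-geometric mean inequality and have degree about $d$. The other half are imposed by squares and have degree about $d/2$. The squares also control the signs in Lemma~\ref{lem:F}, and we do not know whether a smaller proportion of them can do so. Our constructions give no improvement in small degrees such as $d=4$. They also yield different bases for coercivity and for strict local minima, and it would be interesting to know whether the true bases of these two problems differ.

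\end{document}
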